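# Calibration Below the Semiparametric Bound: A Sharp Oracle Property in a Missing Response Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan and Yam (2014) showed that calibration to several working regressions attains the semiparametric variance bound when the response model and one of the regressions are correct. An analyst who is told which regression is correct can reach a smaller variance. Imitating that analyst by consistent model selection gives unbounded risk under local misspecification. We show that this conflict nearly disappears when the weights serve several estimands. First, we construct calibration weights whose total asymptotic risk never exceeds that of the original weights, however the regressions are misspecified. At a fixed distribution, their risk exceeds that of the informed analyst by an amount exponentially small in the effective number of estimands. Second, we prove that the exponent is optimal to first order, for every covariance structure. Third, when the $q$ working models cannot be told apart, another set of weights has the same protection and comes within order $\log(qL)$ of the best model in total risk over $L$ estimands. This order is optimal for $L\le q\le 2^L$. Both constructions retain multiple robustness.

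## 1. Introduction

Calibration adjusts inverse probability weights until the complete cases reproduce chosen moments of the full sample (Deville and Särndal, 1992). Chan and Yam (2014) matched the fitted values of several working regressions at once. Their main theorem is an oracle property: if the response model and one of the regressions are correct, the estimator has the semiparametric variance $V_{\rm semi}$. One set of weights achieves this for several estimands.

Later work has widened the conditions for root-$N$ and efficient estimation. Han and Wang (2013) allow several response models. Chan, Yam and Zhang (2016), Wang and Zubizarreta (2020) and Hirshberg and Wager (2021) use nonparametric function classes. Gu, Yin, Cai and Fan (2026) and Gu (2026) treat black-box learners.

However, $V_{\rm semi}$ is the bound for an *unrestricted* regression function. If the correct parametric regression model is known, the bound is smaller (Chamberlain, 1987; Tan, 2007), and the ratio can be arbitrarily large. Estimators that select a model can attain the smaller bound at a fixed distribution; see, for example, van der Laan, Carone, Luedtke and van der Laan (2023). Consistent selection pays for this with unbounded risk at nearby distributions (Leeb and Pötscher, 2008). Chan and Yam explicitly distinguish their oracle property from this kind of superefficiency.

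We ask how closely calibration can approach the smaller bound while its total risk stays everywhere below that of the original estimator, or exceeds it by at most a tolerance $t$. Let $A$ be the difference between the two covariance bounds. At a fixed distribution, we show that the smallest attainable excess over the smaller bound is
$$
\|A\|\exp\{-(1+o(1))I(A,t)\}\qquad\text{as }\ (\operatorname{tr}A+t)/\|A\|\to\infty,
$$
where $I(A,t)$ is explicit and has the order of $(\operatorname{tr}A+t)/\|A\|$. Without any separation between the working models, the price is logarithmic in their number.

The constructions use Stein shrinkage, in the form studied by Berger (1982), and the aggregation method of Dai, Rigollet and Zhang (2012) and Bellec (2018). Asymptotic dominance by shrinkage toward a single restricted estimator is due to Hansen (2016) and Cheng, Liao and Shi (2019). To our knowledge, the optimal exponent is new even for normal means. So is the combination of exact dominance with a logarithmic oracle inequality for arbitrarily correlated candidates.

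Section 2 defines the estimators. Section 3 states the oracle property and Section 4 its optimality. Sections 5 and 6 treat multiple robustness and common weights. Section 7 gives special cases and comparisons, and Section 8 records limitations. The longer proofs are in the Appendix.

## 2. Calibration Estimators with Shrinkage

We observe $N$ independent copies of $(R,RY,X)$, where $X$ is a random vector and $P(R=1\mid Y,X)=\pi_0(X)>0$. Put
$$
Z=(h_1(Y),\ldots,h_L(Y))^T,\qquad \mu=E(Z),\qquad m_0(X)=E(Z\mid X),\qquad \varepsilon=Z-m_0(X).
$$
The distribution and the working models may change with $N$. The number of models and all dimensions are fixed. Norms are Euclidean for vectors and spectral for matrices. We compare estimators by the asymptotic risk
$$
\mathcal R(\hat\mu)=\lim_{M\to\infty}\limsup_{N\to\infty}E\min\{N\|\hat\mu-\mu\|^2,M\}.
$$
The relative importance of the estimands is set by scaling the $h_l$.

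The estimator of Chan and Yam is $\hat\mu_{\rm CAL}=\sum_i r_ip_iz_i$. Its generalized empirical likelihood weights satisfy
$$
\sum_i r_ip_i=1,\qquad \sum_i r_ip_iu(x_i)=N^{-1}\sum_iu(x_i), \tag{2.1}
$$
where $u$ collects the calibration functions. We use only the following property of it.

**Condition A.** There are mean-zero functions $\varphi=\varphi_N$ of one observation, with $\|\varphi\|^2$ uniformly integrable and $\operatorname{Var}\varphi\to V$, such that
$$
\sqrt N(\hat\mu_{\rm CAL}-\mu)=N^{-1/2}\sum_i\varphi_i+o_p(1).
$$
Estimates $\hat\varphi_i$ are available with $N^{-1}\sum_i\|\hat\varphi_i-\varphi_i\|^2=o_p(1)$.

Thus $\mathcal R(\hat\mu_{\rm CAL})=\operatorname{tr}V$. At a fixed distribution with a correct response model, the expansion is Lemma 1 of Chan and Yam, and $\hat\varphi_i$ is the plug-in term in their variance estimator. For a set $S$ of coordinates with correct working regressions, their Theorems 2 and 5 correspond to
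$$
\varphi_S=m_{0,S}(X)-\mu_S+R\varepsilon_S/\pi_0(X), \tag{2.2}
$$
whose covariance is $V_{\rm semi}$.

Condition A also covers drifting distributions. For example, with known $\pi_0$, fixed $u$ and quadratic calibration, the estimator is a smooth function of sample means. The condition then holds along every sequence with bounded sixth moments of $(Z,u)$ and with $\pi_0$ and $\operatorname{Var}u$ bounded below.

For $k=1,\ldots,q$, working model $k$ concerns a set $S=S_k$ of coordinates. It asserts that $m_{0,S}(X)=u_k(X;\gamma)$ for some $\gamma\in\Gamma_k$. Separate models for different estimands can be combined into one entry of this list. Write $J_k=\partial u_k/\partial\gamma^T$.

**Condition B.** Each $\Gamma_k$ is compact and convex. Each $u_k$ is twice continuously differentiable in $\gamma$, and it and these derivatives are bounded by a function $K(x)$. The moments $E\{\|Z\|+K(X)\}^6$ are bounded. The eigenvalues of $E(RJ_k^TJ_k)$ are bounded away from zero, uniformly in $\gamma$ and $N$.

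Condition B does not require any model to be correct.

Call the first $\lceil N^{3/4}\rceil$ observations the pilot, and let $\mathbb P$ denote the average over the others. From the pilot compute estimates $\tilde\gamma_k\in\Gamma_k$ and $\tilde\Sigma_k(x)$ of $\operatorname{Var}(Z_S\mid X=x)$. The eigenvalues of $\tilde\Sigma_k$ are confined to a fixed compact subinterval of $(0,\infty)$. With $\tilde u$ and $\tilde J$ evaluated at $\tilde\gamma_k$, put
$$
\xi_k=\bigl(\tilde u,\ \tilde J,\ R\tilde J^T\tilde\Sigma_k^{-1}\tilde J,\ R\tilde J^T\tilde\Sigma_k^{-1}(Z_S-\tilde u)\bigr),\qquad \Psi(b_1,b_2,b_3,b_4)=b_1+b_2b_3^{-1}b_4 .
$$
Let $\hat\mu_k$ equal the one-step regression estimator $\Psi(\mathbb P\xi_k)$ on $S_k$, and $\hat\mu_{\rm CAL}$ on the other coordinates. This is the estimator of an analyst who trusts model $k$.

Define $\Delta_k=\sqrt N(\hat\mu_k-\hat\mu_{\rm CAL})$ and
$$
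\hat\psi_k=\Psi'(\mathbb P\xi_k)(\xi_k-\mathbb P\xi_k)-\hat\varphi_S,\qquad \hat C_k=-\mathbb P(\hat\psi_k\hat\varphi_S^T),
$$
$$
\hat\tau_k=\operatorname{tr}\hat C_k,\qquad \hat\lambda_k=\|\hat C_k\|,\qquad \hat v=\max\Bigl\{\|\mathbb P\hat\varphi\hat\varphi^T\|,\ \max_k\|\mathbb P\hat\psi_k\hat\psi_k^T\|\Bigr\}.
$$
For $a\ge0$, let $g_a(\Delta)=\min(1,a/\|\Delta\|^2)\Delta$, with $g_a(0)=0$.

**The selecting estimator.** Retain model $k$ if the pilot average of
$$
r_i\{z_{i,S}-u_k(x_i;\tilde\gamma_k)\}1(x_i\le x)
$$
has norm at most $N^{-1/4}$ for every $x$. This is a check in the manner of Stute (1997). Among the retained models, let $\hat k$ maximize the value of $\hat\tau_k$ obtained by treating the pilot as the whole sample. Put $\hat k=1$ if none is retained. For a tolerance $t\ge0$, define
$$
\hat\mu_{\rm SEL}=\hat\mu_{\rm CAL}+N^{-1/2}g_{\hat a}(\Delta_{\hat k}),\qquad \hat a=(2\hat\tau_{\hat k}-4\hat\lambda_{\hat k}+t)_+ . \tag{2.3}
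$$

**The aggregating estimator.** Put $\Delta_0=0$ and $\hat\varrho=144\hat v\log(8qL)$. For a probability vector $c=(c_0,\ldots,c_q)$ write $\Delta_c=\sum_kc_k\Delta_k$. Let $\hat c$ minimize the convex quadratic function
$$
Q(c)=\tfrac12\|\Delta_c\|^2+\sum_{k=1}^qc_k\bigl(\tfrac12\|\Delta_k\|^2-2\hat\tau_k+\hat\varrho\bigr).
$$
The vector $\Delta_{\hat c}$ is unique. With $\hat a_k=(\hat\tau_k-2\hat\lambda_k)_+$, define
$$
\hat\mu_{\rm AGG}=\hat\mu_{\rm CAL}+N^{-1/2}\Bigl\{\Bigl(1-\frac1L\Bigr)\Delta_{\hat c}+\frac1{qL}\sum_{k=1}^qg_{\hat a_k}(\Delta_k)\Bigr\}. \tag{2.4}
$$
Section 6 writes both estimators as weighted complete-case means satisfying (2.1).

## 3. Oracle Property

We first identify what is gained by knowing that model $k$ is correct. In the next condition, $S=S_k$ and $J=J_k(X;\gamma_0)$.

**Condition C($k$).**

1. Model $k$ holds at some $\gamma_0\in\Gamma_k$. The eigenvalues of $\Sigma(X)=\operatorname{Var}(Z_S\mid X)$ are bounded away from zero and infinity.
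2. $\tilde\gamma_k-\gamma_0=o_p(N^{-1/4})$ and $\int\|\tilde\Sigma_k-\Sigma\|^2\,dP=o_p(1)$.
3. $\varphi_S=m_{0,S}-\mu_S+R\,\Omega(X)\varepsilon_S$ for a matrix function $\Omega$ with $E(\pi_0\Omega J)=EJ$.

Part 3 holds under (2.2). At a fixed distribution, part 2 needs no smoothness of $\Sigma$. It holds for any root-$n$ consistent pilot fit, together with a universally consistent estimate of the conditional moments (Stone, 1977) truncated to a wide enough eigenvalue range.

Put $H=E(\pi_0J^T\Sigma^{-1}J)$ and
$$
V_k=\operatorname{Var}(m_{0,S})+(EJ)H^{-1}(EJ)^T,\qquad A_k=V_{SS}-V_k .
$$
The matrix $V_k$ is the efficiency bound for $\mu_S$, based on $(R,RZ_S,X)$, when model $k$ is known to hold. For drifting distributions we assume that it converges and use the same symbol for its limit.

**Lemma 1.** *Under Conditions A, B and C($k$),*
$$
\bigl(\sqrt N(\hat\mu_k-\mu)_S,\ (\Delta_k)_S\bigr)\ \to_d\ (U,W),
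$$
*where $U\sim N(0,V_k)$ and $W\sim N(0,A_k)$ are independent. Moreover, $\hat C_k\to_pA_k$ and*
$$
\mathcal R(\hat\mu_k)=\mathcal R(\hat\mu_{\rm CAL})-\operatorname{tr}A_k .
$$

The original calibration estimator therefore falls short of the informed analyst by $\operatorname{tr}A_k$.

For a nonzero positive semidefinite matrix $A$, define
$$
I(A,t)=\sup_{0\le r<1/\|A\|}\frac12\bigl\{r(2\operatorname{tr}A+t)+\log\det(\mathrm{Id}-rA)\bigr\},\qquad D(A,t)=\frac{\operatorname{tr}A+t}{\|A\|}.
$$
We call $D(A,0)$ the effective number of estimands. Take $r=1/(2\|A\|)$ and use $\log(1-x/2)\ge-x\log2$ on $[0,1]$. This gives the first inequality in
$$
\frac{1-\log2}{2}\,D(A,t)\le I(A,t)\le D(A,t), \tag{3.1}
$$
and the second follows by dropping the determinant.

**Theorem 2 (Dominance and oracle inequalities).** *Suppose Conditions A and B hold.*

*(a) Whether or not any working model is correct,*
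$$
\mathcal R(\hat\mu_{\rm SEL})\le\mathcal R(\hat\mu_{\rm CAL})+t,\qquad \mathcal R(\hat\mu_{\rm AGG})\le\mathcal R(\hat\mu_{\rm CAL}).
$$

*(b) If $\hat v\le\bar v+o_p(1)$ for a constant $\bar v$, then*
$$
\mathcal R(\hat\mu_{\rm AGG})\le\min_{1\le k\le q}\mathcal R(\hat\mu_k)+181\,\bar v\log(8qL).
$$

*(c) Suppose C($k$) holds, $A_k\ne0$ and $P(\hat k=k)\to1$. Put $a=(2\operatorname{tr}A_k-4\|A_k\|+t)_+$. Then*
$$
\sqrt N(\hat\mu_{\rm SEL}-\mu)_S\ \to_d\ U+(1-a/\|W\|^2)_+W, \tag{3.2}
$$
$$
\mathcal R(\hat\mu_{\rm SEL})\le\mathcal R(\hat\mu_k)+6\|A_k\|e^{-I(A_k,t)}. \tag{3.3}
$$

Parts (a) and (b) allow the models to be misspecified by amounts of any order, including $N^{-1/2}$. At a fixed distribution, the selection required in part (c) takes place automatically.

**Corollary 3 (Oracle property).** *Let the distribution and the models be fixed, and suppose Conditions A and B hold. Suppose every correct model satisfies Condition C. Assume that model $k$ uniquely maximizes $\operatorname{tr}A_k$ among the correct models, and that $A_k\neq 0$. Then (3.2) and (3.3) hold. The limit in (3.2) has mean zero, and its covariance $V^*$ satisfies*
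$$
V_k\preceq V^*\preceq V_{SS},\qquad \operatorname{tr}(V^*-V_k)\le6\|A_k\|e^{-I(A_k,t)}.
$$

In the setting of Chan and Yam, $V_{SS}=V_{\rm semi}$. Take $t=0$ and suppose the effective number of estimands exceeds two, so that $a>0$. By (3.2), every estimand for which the informed analyst beats $V_{\rm semi}$ now has asymptotic variance strictly below $V_{\rm semi}$. The remaining distance to $V_k$ is exponentially small by (3.1). By Theorem 2(a), the gain is not paid for by a larger total risk elsewhere.

## 4. Optimality of the Remainders

The next theorem applies to all estimators, whether or not they are based on weights.

**Theorem 4 (Lower bounds).**

*(a) Fix a distribution $P$ satisfying Condition B, with $Z$ and $K$ bounded and $\pi_0$ bounded away from zero. Suppose model $k$ concerns all $L$ coordinates and satisfies part 1 of C($k$) at an interior point $\gamma_0$. Let $A=V_{\rm semi}-V_k\ne0$.*

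*There is a family $P_{s,h}$, indexed by $(s,h)$ near zero in $\mathbb R^{2L}$, with $P_{0,0}=P$. Every member has response probability $\pi_0$, and model $k$ holds whenever $h=0$. Write $\mathcal R_{s,h}$ for the risk along $P_{s/\sqrt N,\,h/\sqrt N}$. Every estimator with*
$$
\sup_{s,h}\mathcal R_{s,h}(\hat\mu)\le\operatorname{tr}V_{\rm semi}+t
$$
*satisfies*
$$
\sup_s\mathcal R_{s,0}(\hat\mu)\ge\operatorname{tr}V_k+\|A\|\exp\{-I(A,t)-15D(A,t)^{3/4}\}.
$$

*(b) Let $q=2^j$ with $1\le j\le L$. There are $q$ working models, depending on $N$, and a collection of sequences of distributions with the following properties. Along each sequence, Conditions A and B hold, one model is correct, $\hat v\to_p8/3$ and $\min_k\mathcal R(\hat\mu_k)=2L$. The supremum of the risk of any estimator over these sequences is at least $2L+c_*\log q$, where $c_*>0$ is an absolute constant.*

Suppose Corollary 3 applies at the distribution $P$ in part (a), with influence function (2.2). By contiguity, Theorem 2(a) applies along all the local sequences, and Theorem 2(c) applies along those with $h=0$. In view of (3.1), the exponents in the upper and lower bounds have ratio tending to one as $D(A,t)\to\infty$. This holds uniformly over the eigenvalues of $A$ and the tolerance.

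Part (b) shows that the remainder in Theorem 2(b) has the best possible order when $L\le q\le2^L$. It also shows that an exponentially small remainder is impossible for models that cannot be told apart.

## 5. Multiple Robustness

The corrections in (2.3) and (2.4) remain small when the response model is wrong.

**Theorem 5 (Robustness).** *Suppose Condition B holds and $N^{-1}\sum_i\|\hat\varphi_i\|^2=O_p(1)$. Then both $\hat\mu_{\rm SEL}$ and $\hat\mu_{\rm AGG}$ equal $\hat\mu_{\rm CAL}+O_p(N^{-1/2})$. They are therefore consistent, or root-$N$ consistent, whenever $\hat\mu_{\rm CAL}$ is.*

*Proof.* We have $\|g_a\|^2\le a$. The function $Q$ vanishes at $(1,0,\ldots,0)$, so $Q(\hat c)\le0$. Together with $\|\Delta_c\|^2\le\sum_kc_k\|\Delta_k\|^2$, this gives $\|\Delta_{\hat c}\|^2\le2\max_k(\hat\tau_k)_+$. For either estimator, it follows that
$$
N\|\hat\mu-\hat\mu_{\rm CAL}\|^2\le2\max_k(\hat\tau_k)_++t.
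$$
The right side is $O_p(1)$ by Condition B and the Cauchy–Schwarz inequality. ∎

In particular, the consistency result in Theorem 4 of Chan and Yam carries over. Our Theorem 2 uses the response model only through Condition A and part 3 of Condition C. It remains valid under a wrong response model whenever those conditions hold, with $\hat\varphi$ estimating the actual influence function.

## 6. Multipurpose Calibration

Let $\hat\mu$ be either new estimator. We obtain common weights by calibrating to estimated totals, a device familiar in survey practice (Zieschang, 1990).

Let $e_i$ be the residual of $z_i$ in the least squares regression on $(1,u(x_i))$ with weights $r_ip_i$. Put
$$
\hat S=\sum_ir_ip_ie_ie_i^T,\qquad p_i^*=p_i\{1+e_i^T\hat S^{-1}(\hat\mu-\hat\mu_{\rm CAL})\}.
$$

**Theorem 6.** *If $\hat S$ is invertible, the weights $p_i^*$ satisfy (2.1) and*
$$
\sum_ir_ip_i^*h_l(y_i)=\hat\mu^{(l)},\qquad l=1,\ldots,L,
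$$
*where $\hat\mu^{(l)}$ is the $l$th coordinate of $\hat\mu$. Suppose also that the conditions of Theorem 5 hold, $\|\hat S^{-1}\|=O_p(1)$ and $\max_ir_i\|e_i\|=o_p(\sqrt N)$. Then $p_i^*=p_i\{1+o_p(1)\}$ uniformly over the complete cases. Positive weights therefore remain positive with probability tending to one.*

*Proof.* The normal equations give $\sum_ir_ip_ie_i=0$, $\sum_ir_ip_iu(x_i)e_i^T=0$ and $\sum_ir_ip_iz_ie_i^T=\hat S$. These imply the stated identities. The last assertion follows from Theorem 5. ∎

## 7. Special Cases and Relationship to Existing Estimators

Suppose the response model is correct, each coordinate of $Z$ follows a linear model in the regressors $b(X)$, and $\Sigma=\mathrm{Id}$. Then $A=\kappa\,\mathrm{Id}$, where
$$
\kappa=E(1/\pi_0)-(Eb)^T\{E(\pi_0bb^T)\}^{-1}Eb .
$$
Whenever $\kappa>0$, the effective number of estimands is $L$ and $e^{-I(A,0)}=(2/e)^{L/2}$.

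For $t=0$ and $L\ge3$, formula (3.2) shows that the fraction of the original shortfall $\operatorname{tr}A$ that remains is
$$
L^{-1}E\bigl\{(\chi_L^2-2L+4)_+^2/\chi^2_L\bigr\}.
$$
This is $0.135$ for $L=4$, $0.043$ for $L=6$ and $0.008$ for $L=10$. The shortfall itself can be large. When $b\equiv1$, the ratio of the two variance bounds is $E(\pi_0)E(1/\pi_0)$.

In a normal model with $t=0$, rule (2.3) is a positive-part Stein rule with the largest constant allowed by the minimax condition of Bock (1975). Berger (1982) found that such rules give up very little Bayes risk in return for minimaxity. The problem of doing well on a submodel under a bound on maximum risk goes back at least to Bickel (1983, 1984), and Armstrong, Kline and Sun (2025) study a related adaptation problem. Lemma 10 below gives the optimal exponent among all rules and for every covariance matrix.

Hansen (2016) and Cheng, Liao and Shi (2019) shrink toward one restricted estimator. George (1986) and Leung and Barron (2006) combine several shrinkage targets or projections in a spherical normal model. Our candidates need not be orthogonal projections.

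The criterion $Q$ and the argument for its oracle inequality follow Dai, Rigollet and Zhang (2012) and Bellec (2018). That inequality alone permits a logarithmic loss relative to $\hat\mu_{\rm CAL}$. The penalty $\hat\varrho$ and the last term of (2.4) remove this loss.

## 8. Related Extensions and Limitations

Theorem 2 uses no feature of calibration beyond the stated conditions. It therefore also applies with a multiply robust, sieve or machine learning estimator in place of $\hat\mu_{\rm CAL}$, whenever that estimator satisfies them.

The protection in Theorem 2(a) concerns total risk. An individual estimand can lose under local misspecification, and this cannot be avoided. For a single estimand and $t=0$, the uniqueness theorem of Hájek (1972) shows that the variance of Chan and Yam cannot be improved.

The limit (3.2) is not normal, so the usual Wald intervals should remain centered at $\hat\mu_{\rm CAL}$. Our limits take $N\to\infty$ with $L$ and $q$ fixed. The numerical constants for $\hat\mu_{\rm AGG}$ are large and have not been optimized.

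## Appendix: Proofs of the Main Results

### A.1. Reduction to a normal problem

Condition on the pilot. By Condition B, $\xi_k$ has bounded third moments, and the third component of $E\xi_k$ has eigenvalues bounded below. Both bounds are uniform in the pilot. Taylor expansion gives
$$
\Psi(\mathbb P\xi_k)=\Psi(E\xi_k)+\mathbb P\phi_k+O_p(N^{-1}),\qquad \phi_k=\Psi'(E\xi_k)(\xi_k-E\xi_k).
$$
Put $\psi_k=\phi_k-\varphi_S$ and $\theta_k=\sqrt N\{\Psi(E\xi_k)-\mu_S\}$, padded with zeros outside $S_k$ when necessary. The pilot contributes $o_p(1)$ to the sum in Condition A. Hence
$$
\sqrt N(\hat\mu_{\rm CAL}-\mu)=\sqrt N\,\mathbb P\varphi+o_p(1),\qquad \Delta_k=\theta_k+\sqrt N\,\mathbb P\psi_k+o_p(1). \tag{A.1}
$$
The vectors $\theta_k$ depend only on the pilot and need not be bounded.

Let $C_k,\tau_k,\lambda_k,v$ be the population versions, given the pilot, of the quantities in Section 2. They are bounded. Their estimates differ from them by $o_p(1)$, by the weak law for uniformly integrable arrays and the Cauchy–Schwarz inequality.

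By the *normal problem* we mean a jointly normal vector $(G,\Delta_1,\ldots,\Delta_q)$ with mean $(0,\theta_1,\ldots,\theta_q)$ and the covariance of $(\varphi,\psi_1,\ldots,\psi_q)$. Each of our estimators has the form $\hat\mu_{\rm CAL}+N^{-1/2}g$. In the normal problem, $g$ is computed with the population tuning constants and the same $\hat k$.

**Lemma 7.** *Let $\hat\mu$ be $\hat\mu_k$, $\hat\mu_{\rm SEL}$ or $\hat\mu_{\rm AGG}$, and let $f$ be bounded and Lipschitz. Then*
$$
E[f\{\sqrt N(\hat\mu-\mu)\}\mid\text{pilot}]-E[f(G+g)\mid\text{pilot}]=o_p(1).
$$

*Proof.* The centered sums in (A.1) approach their normal counterparts in bounded Lipschitz distance, uniformly in the pilot. This follows by applying the Lindeberg theorem along subsequences on which the covariances converge. It therefore suffices to show that $g$ is uniformly continuous when the $\Delta_k$ are unrestricted and the tuning constants are bounded.

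The map $g_a$ is 1-Lipschitz, and $\|g_a-g_{a'}\|\le|a-a'|^{1/2}$. For the aggregate, first-order optimality gives
$$
Q(c)\ge Q(\hat c)+\tfrac12\|\Delta_c-\Delta_{\hat c}\|^2 . \tag{A.2}
$$
Also, $Q(\hat c)\le0$ implies $\sum_k\hat c_k\|\Delta_k\|^2\le4\max_k(\tau_k)_+$.

Now change all inputs by at most $\eta\le1$. Both $\|\Delta_c\|$ and $(\sum_kc_k\|\Delta_k\|^2)^{1/2}$ change by at most $\eta$. So $Q$ changes by $O(\eta)$ at the old and the new minimizer. By (A.2), $\Delta_{\hat c}$ changes by $O(\eta^{1/2})$. ∎

*Proof of Lemma 1.* We have
$$
m_{0,S}-\tilde u=\tilde J(\gamma_0-\tilde\gamma_k)+O(K\|\tilde\gamma_k-\gamma_0\|^2).
$$
Substitution in $\Psi(E\xi_k)$ gives $\theta_k=O(\sqrt N\|\tilde\gamma_k-\gamma_0\|^2)=o_p(1)$.

The fourth component of $E\xi_k$ is $o_p(1)$, so the derivatives of $\Psi$ in its second and third arguments vanish in the limit. By part 2 of Condition C and the moment bounds, $\phi_k$ differs by $o_p(1)$ in $L_2$ from
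$$
\phi^*=m_{0,S}-\mu_S+R(EJ)H^{-1}J^T\Sigma^{-1}\varepsilon_S .
$$
This function has covariance $V_k$. By part 3 of Condition C,
$$
E(\varphi_S\phi^{*T})=\operatorname{Var}(m_{0,S})+E(\pi_0\Omega J)H^{-1}(EJ)^T=V_k. \tag{A.3}
$$
Thus $\phi^*-\varphi_S$ is uncorrelated with $\phi^*$. In the limit it has covariance $A_k$, and its covariance with $\varphi_S$ is $-A_k$. The lemma follows from (A.1). ∎

### A.2. Risk bounds in the normal problem

Write $s_k=\|\Delta_k\|^2$ and
$$
\ell(g)=\|G+g\|^2-\|G\|^2=\|g\|^2+2G^Tg.
$$
Note that $E(G^T\Delta_k)=-\tau_k$ and $\lambda_k\le v$.

**Lemma 8.** *If $a=(2\tau_k-4\lambda_k+t)_+$, then $E\ell\{g_a(\Delta_k)\}\le t$. If $a=\tau_k-2\lambda_k>0$, then*
$$
E\ell\{g_a(\Delta_k)\}\le-a^2/(a+Es_k).
$$

*Proof.* The case $a=0$ is trivial. For $a>0$, work on the coordinates $S_k$. The identity of Stein (1981) gives
$$
E\{G^Tg_a(\Delta_k)\}=-E\operatorname{tr}\{g_a'(\Delta_k)C_k\}.
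$$
The derivative is $\mathrm{Id}$ when $s_k<a$, and $(a/s_k)(\mathrm{Id}-2\Delta_k\Delta_k^T/s_k)$ when $s_k>a$. The event $s_k=a$ has probability zero unless $\Delta_k$ is constant, and then $C_k=0$ and the cross term vanishes. Hence
$$
E\ell\{g_a(\Delta_k)\}\le E\Bigl[(s_k-2\tau_k)1(s_k<a)+\frac{a(a-2\tau_k+4\lambda_k)}{s_k}1(s_k\ge a)\Bigr].
$$
For the first choice of $a$, the integrand is at most $t$. For the second it is at most $-a^2/(a+s_k)$, and Jensen's inequality applies. ∎

**Lemma 9.** *The correction $g$ in (2.4) satisfies*
$$
E\ell(g)\le\min\Bigl\{0,\ \min_kE\ell(\Delta_k)+181v\log(8qL)\Bigr\}.
$$

*Proof.* If $v=0$, then $G=g=0$ and the claim is immediate. Assume $v>0$. Put $\tau_0=\varrho_0=0$ and $\varrho_k=\varrho=144v\log(8qL)$ for $k\ge1$. Define
$$
n_j=2(G^T\Delta_j+\tau_j),\qquad T_{jk}=n_j-n_k-\tfrac12\|\Delta_j-\Delta_k\|^2 .
$$

*Step 1: a pathwise inequality.* For every probability vector $c$,
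$$
\ell(\Delta_c)=Q(c)-\tfrac12\sum_jc_j\|\Delta_j-\Delta_c\|^2+\sum_jc_j(n_j-\varrho_j).
$$
Apply this at $\hat c$ and at the $k$th vertex, and use (A.2). Since
$$
\sum_j\hat c_j\|\Delta_j-\Delta_{\hat c}\|^2+\|\Delta_{\hat c}-\Delta_k\|^2=\sum_j\hat c_j\|\Delta_j-\Delta_k\|^2,
$$
we obtain
$$
\ell(\Delta_{\hat c})\le\ell(\Delta_k)+\varrho_k+\max_{0\le j\le q}(T_{jk}-\varrho_j). \tag{A.4}
$$

*Step 2: an exponential moment.* Write $G=F\zeta$ and $\Delta_j-\Delta_k=\theta+M\zeta$, with $\zeta$ standard normal. Then $\|F\|^2\le v$ and $\|M\|^2\le4v$. With $\|\cdot\|_F$ the Frobenius norm,
$$
T_{jk}=\zeta^TB\zeta-\operatorname{tr}B+b^T\zeta-\tfrac12(\|M\|_F^2+\|\theta\|^2),
$$
where $B=F^TM+M^TF-M^TM/2$ and $b=(2F-M)^T\theta$. These satisfy
$$
\|B\|\le6v,\qquad \|B\|_F^2\le9v\|M\|_F^2,\qquad \|b\|^2\le16v\|\theta\|^2.
$$
Diagonalizing $B$ shows that, for $w\ge0$ with $w\|B\|\le1/4$,
$$
\log E\exp\{w(\zeta^TB\zeta-\operatorname{tr}B+b^T\zeta)\}\le2w^2\|B\|_F^2+w^2\|b\|^2 .
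$$
Taking $w=1/(36v)$ gives
$$
E\exp\{T_{jk}/(36v)\}\le1. \tag{A.5}
$$

*Step 3: the oracle inequality.* Convexity of $\ell$ gives
$$
E\ell(g)\le\Bigl(1-\frac1L\Bigr)E\ell(\Delta_{\hat c})+\frac1{qL}\sum_{k=1}^qE\ell\{g_{a_k}(\Delta_k)\}. \tag{A.6}
$$
Every term in the sum is nonpositive by Lemma 8. By (A.4) and (A.5),
$$
E\ell(\Delta_{\hat c})\le E\ell(\Delta_k)+\varrho+36v\log(q+1).
$$
Since $E\ell(\Delta_k)\ge-E\|G\|^2\ge-Lv$, the factor $1-1/L$ costs at most $v$. The three remainders add up to at most $181v\log(8qL)$.

*Step 4: dominance.* Taking $k=0$ in (A.4) gives $\ell(\Delta_{\hat c})\le\Xi$, where $\Xi=\max_{j\ge1}(T_{j0}-\varrho)_+$. By (A.5),
$$
(E\Xi^2)^{1/2}\le36v\sqrt{2q}\,e^{-\varrho/(72v)}\le v/(qL).
$$
If $\Delta_{\hat c}\ne0$, then $Q(\hat c)\le0$ forces $s_k/2-2\tau_k+\varrho<0$ for some $k\ge1$. Such a $k$ has $s_k<4\tau_k$ and belongs to $\mathcal K=\{k:\tau_k>72v\}$. The Cauchy–Schwarz inequality now gives
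$$
E\ell(\Delta_{\hat c})\le\frac v{qL}\sum_{k\in\mathcal K}P(s_k<4\tau_k)^{1/2}.
$$

For $k\in\mathcal K$, put $d_k=\max(Es_k,8\tau_k)$. We claim that $P(s_k<4\tau_k)^{1/2}\le8\tau_k/d_k$. This is trivial if $Es_k\le8\tau_k$. Otherwise, use the bound
$$
Ee^{-ws_k}\le\exp\{-wEs_k/(1+2wv)\},
$$
which follows by diagonalizing the covariance of $\Delta_k$. With $w=1/(4v)$ it gives
$$
P(s_k<Es_k/2)^{1/2}\le e^{-Es_k/(48v)}\le48v/Es_k\le8\tau_k/d_k,
$$
and the claim follows.

For $k\in\mathcal K$ we also have $a_k\ge\tau_k/2$ and $a_k+Es_k\le9d_k/8$. Lemma 8 and (A.6) therefore yield
$$
E\ell(g)\le\frac1{qL}\sum_{k\in\mathcal K}\frac{\tau_k}{d_k}\Bigl(8v-\frac{2\tau_k}9\Bigr)\le0. \qquad ∎
$$

### A.3. Proofs of Theorem 2 and Corollary 3

*Part (a).* Apply Lemma 7 with $f(x)=\min(\|x\|^2,M)$, and then Lemmas 8 and 9. The index $\hat k$ is fixed given the pilot, and $E\|G\|^2\to\operatorname{tr}V$.

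*Part (b).* Given the pilot, let $\rho_k=\min(E\|G+\Delta_k\|^2,E\|G\|^2)$. Lemma 9 gives
$$
E\|G+g\|^2\le\rho_k+181v\log(8qL).
$$
Every normal vector $\xi$ satisfies $E\|\xi\|^4\le3(E\|\xi\|^2)^2$. Scale $G+\Delta_k$ down to have second moment $\rho_k$, and use $\min(x,M)\ge x-x^2/M$. This gives
$$
E\min(\|G+\Delta_k\|^2,M)\ge\rho_k-3(E\|G\|^2)^2/M.
$$
Apply Lemma 7 to both estimators and average over the pilot. Let $N\to\infty$ and then $M\to\infty$.

*Part (c).* Lemma 1 and continuity give (3.2). Since $U$ and $W$ are independent, the excess over $\mathcal R(\hat\mu_k)$ is
$$
E\{(1-a/s)_+^2s\}\le E(s-a)_+,\qquad s=\|W\|^2.
$$
Write $A=A_k$, $\tau=\operatorname{tr}A$ and $\lambda=\|A\|$. The maximizer $r$ in the definition of $I(A,t)$ solves $\operatorname{tr}\{A(\mathrm{Id}-rA)^{-1}\}=2\tau+t$. The left side is at most $\tau/(1-r\lambda)$, so $1/2\le r\lambda<1$.

Use $x_+\le2e^{rx/2}/(er)$, $Ee^{rs/2}=\det(\mathrm{Id}-rA)^{-1/2}$ and $a\ge2\tau+t-4\lambda$. We obtain
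$$
E(s-a)_+\le\frac{2e^{2r\lambda}}{er}e^{-I(A,t)}\le2e\lambda e^{-I(A,t)}\le6\lambda e^{-I(A,t)} .
$$

*Corollary 3.* Consider the statistic used to retain a model. For a correct model $j$ it is
$$
O_p(N^{-3/8})+O_p(\|\tilde\gamma_j-\gamma_0\|)=o_p(N^{-1/4}),
$$
because orthant indicators multiplied by a fixed square-integrable function form a Donsker class.

For an incorrect model $j$, the function
$$
\gamma\mapsto\sup_x\|E[\pi_0\{m_{0,S}-u_j(X;\gamma)\}1(X\le x)]\|
$$
is continuous and positive on the compact set $\Gamma_j$. By the uniform law of large numbers, the statistic stays bounded away from zero with probability tending to one.

Thus exactly the correct models are retained, with probability tending to one. Lemma 1, applied to the pilot, shows that their selection criteria converge to $\operatorname{tr}A_j$. Hence $P(\hat k=k)\to1$. The limit has mean zero by symmetry, and
$$
V^*=V_k+E\{(1-a/\|W\|^2)_+^2WW^T\}
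$$
gives the covariance bounds. ∎

### A.4. Proof of Theorem 4

**Lemma 10.** *Let $W\sim N(\theta,A)$, where $A\ne0$ and $\theta$ ranges over the column space of $A$. Let $\delta$ be a possibly randomized estimator with $E_\theta\|\delta-\theta\|^2\le\operatorname{tr}A+t$ for all $\theta$. Then*
$$
E_0\|\delta\|^2\ge\|A\|\exp\{-I(A,t)-15D(A,t)^{3/4}\}.
$$

*Proof.* Restrict to the column space and rescale so that $\|A\|=1$. Write $\tau=\operatorname{tr}A$, $D=\tau+t\ge1$ and $I=I(A,t)$. Let $e_1$ be a unit vector with $Ae_1=e_1$.

Suppose first that $D\le168$. We use the two-point argument of Brown and Low (1996). At $\theta=2\sqrt D\,e_1$, the risk bound gives $\|E_\theta\delta\|^2\ge D$. The Cauchy–Schwarz inequality gives $\|E_\theta\delta\|^2\le e^{4D}E_0\|\delta\|^2$. The claim follows because $4D\le15D^{3/4}$.

Now let $D>168$ and $\eta=(168/D)^{1/4}<1$. Take the prior
$$
\theta\sim N(b,S_r),\qquad S_r=rA^2(\mathrm{Id}-rA)^{-1},\qquad \|b\|^2+\operatorname{tr}S_r=(1+2\eta)D .
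$$
If the last equation can be met with $b=0$ and $0\le r\le1-\eta$, make that choice. Otherwise put $r=1-\eta$ and take $b$ to be the required multiple of $e_1$.

The marginal law $\Pi$ of $W$ is $N\{b,A(\mathrm{Id}-rA)^{-1}\}$. Both covariance matrices have norm at most $1/\eta$. A normal vector $\xi$ satisfies $\operatorname{Var}\|\xi\|^2\le4\|\operatorname{Var}\xi\|E\|\xi\|^2$. Chebyshev's inequality therefore gives
$$
P\{\|\theta\|^2<(1+\eta)D\}\le\frac{12}{\eta^3D},\qquad P\{\|W\|^2>2\tau+t+3\eta D\}\le\frac{16}{\eta^3D}.
$$

If $\|\theta\|^2\ge(1+\eta)D$ and $\|\delta\|\le\eta\sqrt D/8$, then $\|\delta-\theta\|^2\ge(1+\eta/2)D$. For each such $\theta$, the risk bound and Markov's inequality imply $P_\theta(\|\delta\|>\eta\sqrt D/8)\ge\eta/3$. Hence the event
$$
\mathcal E=\{\|\delta\|>\eta\sqrt D/8,\ \|W\|^2\le2\tau+t+3\eta D\}
$$
has marginal probability at least $\eta/3-28/(\eta^3D)=\eta/6$.

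Since $Ab=b$,
$$
\log\frac{d\Pi}{dP_0}(w)=\tfrac12\log\det(\mathrm{Id}-rA)+\tfrac r2\|w\|^2+(1-r)\bigl(b^Tw-\tfrac12\|b\|^2\bigr).
$$
The last term is at most $\eta\|w\|^2/2$, because either $b=0$ or $1-r=\eta$. On $\mathcal E$ the whole expression is therefore at most $I+3\eta D$. It follows that
$$
E_0\|\delta\|^2\ge\frac{\eta^2D}{64}\cdot\frac\eta6\,e^{-I-3\eta D}.
$$
Finally, $\eta^3D/384\ge e^{-1}$ and $3\eta D\le11D^{3/4}$, which proves the claim. ∎

*Proof of Theorem 4(a).* Let $\varphi$ be given by (2.2), let $\phi^*$ be as in the proof of Lemma 1, and put
$$
\chi(X)=\pi_0^{-1}\mathrm{Id}-(EJ)H^{-1}J^T\Sigma^{-1},\qquad \gamma_s=\gamma_0+H^{-1}(EJ)^Ts .
$$
Define $P_{s,h}$ by multiplying the law of $X$ by $1+s^T(m_0-\mu)$, and the conditional law of $Y$ given $X$ by
$$
1+\{u_k(X;\gamma_s)-m_0\}^T\Sigma^{-1}\varepsilon+h^T\chi(X)\varepsilon .
$$
Leave the response probability unchanged. For small $(s,h)$ these factors are positive and integrate to one. When $h=0$, the regression function is exactly $u_k(X;\gamma_s)$.

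The observed-data family is differentiable in quadratic mean, with scores $\phi^*$ and $\varphi-\phi^*$. By (A.3), these are uncorrelated and have covariances $V_k$ and $A$. Direct differentiation gives
$$
\mu(P_{s,h})=\mu+V_ks+Ah+o(\|s\|+\|h\|).
$$

Finite asymptotic risk implies that $\sqrt N\{\hat\mu-\mu(P)\}$ is tight under $P$. Pass to a subsequence on which it converges jointly with the normalized score sums. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) identifies its limit under every local sequence. The limit is a single randomized statistic $\vartheta$ of independent observations
$$
U\sim N(\nu,V_k),\qquad W\sim N(\theta,A),\qquad \nu=V_ks,\quad\theta=Ah,
$$
and $E\|\vartheta-\nu-\theta\|^2\le\mathcal R_{s,h}(\hat\mu)$.

Give $\nu$ the prior $N(0,\alpha V_k)$, and put $\delta=\vartheta-\alpha U/(1+\alpha)$. The marginal law of $U$ does not involve $\theta$, so $\delta$ is a randomized estimator based on $W$. The residual $\nu-\alpha U/(1+\alpha)$ has mean zero and is independent of $\delta$. Consequently
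$$
E_\theta\|\delta-\theta\|^2\le\sup_s\mathcal R_{s,h}(\hat\mu)-\frac{\alpha}{1+\alpha}\operatorname{tr}V_k . \tag{A.7}
$$
Apply Lemma 10 with tolerance $t+\operatorname{tr}V_k/(1+\alpha)$, and use (A.7) at $h=0$. The result follows as $\alpha\to\infty$, since $I$ and $D$ are continuous in $t$. ∎

*Proof of Theorem 4(b).* Let $X$ be uniform on $\{0,1\}$, with $\pi_0(0)=1/4$ and $\pi_0(1)=3/4$. Index the models by $b\in\{-1,1\}^j\times\{0\}^{L-j}$, and put
$$
u_b(X;\gamma)=\gamma+Xb/\sqrt N,\qquad \gamma\in[-1,1]^L .
$$
Take $\tilde\Sigma=\mathrm{Id}$ and calibrate to $X$, so that $\hat\mu_{\rm CAL}$ is the post-stratified mean.

Under $P_{s,h}$, let $Z$ given $X$ be normal with covariance $\mathrm{Id}$ and mean $2s+(2-8X/3)h$. Consider the local sequences with arbitrary $s$ and $h=-3b/8$. Along each of them, model $b$ is correct for large $N$, and Conditions A and B hold. Here
$$
V=\tfrac83\mathrm{Id},\qquad V_b=2\,\mathrm{Id},\qquad A=\tfrac23\mathrm{Id}.
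$$
Every candidate has limiting covariance $2\,\mathrm{Id}$, and the correct one has no asymptotic bias. Thus $\min_k\mathcal R(\hat\mu_k)=2L$ and $\hat v\to_p8/3$.

The scores at zero are $2RZ$ and $R(\pi_0^{-1}-2)Z$, and the mean is $2s+2h/3$. If the supremum of the risk is infinite, there is nothing to prove. Otherwise contiguity gives tightness, and the argument leading to (A.7) applies with $\theta=-b/4$.

Give $b$ the uniform prior. The average of the left side of (A.7) is at least $jc_1$, where $c_1>0$ is the Bayes risk for estimating an equiprobable $\theta=\pm1/4$ from one $N(\theta,2/3)$ observation. Letting $\alpha\to\infty$ proves the result with $c_*=c_1/\log2$. ∎

## References

Armstrong, T. B., Kline, P. and Sun, L. (2025). Adapting to misspecification. *Econometrica* **93**.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

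Berger, J. O. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* **77** 358–368.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* 511–528. Academic Press.

Bickel, P. J. (1984). Parametric robustness: Small biases can be worthwhile. *Ann. Statist.* **12** 864–879.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **3** 209–218.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34** 305–334.

Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statist. Sci.* **29** 380–396.

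Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* **78** 673–700.

Cheng, X., Liao, Z. and Shi, R. (2019). On uniform asymptotic risk of averaging GMM estimators. *Quant. Econ.* **10** 931–979.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40** 1878–1905.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* **14** 188–205.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

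Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

Han, P. and Wang, L. (2013). Estimation with missing data: Beyond double robustness. *Biometrika* **100** 417–430.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* **190** 115–132.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142** 201–211.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52** 3396–3410.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

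Stute, W. (1997). Nonparametric model checks for regression. *Ann. Statist.* **25** 613–641.

Tan, Z. (2007). Comment: Understanding OR, PS and DR. *Statist. Sci.* **22** 560–568.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

Wang, Y. and Zubizarreta, J. R. (2020). Minimal dispersion approximately balancing weights: Asymptotic properties and practical considerations. *Biometrika* **107** 93–105.

Zieschang, K. D. (1990). Sample weighting methods and estimation of totals in the Consumer Expenditure Survey. *J. Amer. Statist. Assoc.* **85** 986–1001.
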